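# RANK-FREE BACKWARD ERROR BOUNDS FOR SYMMETRIC CONE COMPLEMENTARITY PROBLEMS IN THE SPECTRAL NORM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask how much of the growth theory of merit functions for symmetric cone complementarity problems survives in the spectral norm, with constants independent of the rank $r$ of the Euclidean Jordan algebra. We show that the Fischer-Burmeister function and the natural residual function have the same growth in every symmetric gauge norm of the eigenvalues, with the sharp scalar constants. In the spectral norm, however, both can exceed the backward error, that is, the distance to the set of complementary pairs, by a factor of order $\log r$. Our main result is an explicit merit function, built from Jordan products of truncations, which determines this distance up to absolute constants in every Euclidean Jordan algebra. For simple algebras of rank $r\ge 3$, we prove that no automorphism-invariant complementarity function that is differentiable at strictly complementary pairs avoids the logarithm. On the same algebras, every $C^1$ mapping has, for a suitable constant term, a solution at which bounding the forward error by the backward error costs at least this factor.

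## 1. Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra of rank $r$, with identity $e$ and symmetric cone $\mathcal K$. Given a continuous mapping $F:\mathbb V\to\mathbb V$, the symmetric cone complementarity problem (SCCP) asks for a point $x$ such that $(x,F(x))$ lies in
$$\mathcal C:=\{(x,y)\in\mathcal K\times\mathcal K:\ \langle x,y\rangle=0\}.$$
An approximate solution is usually judged by the natural residual function or by the Fischer-Burmeister function,
$$\phi_{\rm NR}(x,y)=x-(x-y)_+,\qquad \phi_{\rm FB}(x,y)=x+y-(x^2+y^2)^{1/2}.$$

In this paper, we study these functions in the *spectral norm* $\|x\|_\infty:=\max_i|\lambda_i(x)|$. We compare them with each other and with the *backward error*
$$d(x,y):=\min_{(x',y')\in\mathcal C}\max\{\|x-x'\|_\infty,\ \|y-y'\|_\infty\}.$$
Thus $d(x,F(x))$ is the least change in $x$ and $F(x)$ that produces a complementary pair.

For nonlinear complementarity problems (NCPs), where $\mathbb V=\mathbb R^r$, this is the maximum norm, a customary choice for error bounds [6]. There the comparisons do not depend on the dimension. Tseng's inequality [19] between $|\phi_{\rm FB}|$ and $|\phi_{\rm NR}|$ holds in each coordinate, and $\|\phi_{\rm NR}\|_\infty=d$.

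For symmetric cones, Bi, Pan and Chen [4] proved Tseng's inequality in the Euclidean norm. Miao and Chen [14] used it to obtain local and global error bounds under $R_0$-type conditions and BD-regularity. Their conditions $R_0^s$ and $R_{02}^s$ involve the largest eigenvalues of $\phi_{\rm NR}(x,y)$ and of $x\circ y$, and their Lemma 2.4 passes from the first quantity to the second. Their estimates, on the other hand, are Euclidean, and changing norms costs a factor $\sqrt r$. This suggests a question: *which residuals have the same growth in the spectral norm, uniformly in the rank, and can the backward error be read off from Jordan products?*

To answer it, for $x=\sum_i\lambda_ie_i$ and $t>0$ we put $[x]_t:=\sum_i\min\{\max\{\lambda_i,0\},t\}\,e_i$, and we define
$$\beta(x,y):=\max_{t}\frac{\|[x]_t\circ[y]_t\|_\infty}{t},\qquad \rho(x,y):=\max\{\|x_-\|_\infty,\ \|y_-\|_\infty,\ \beta(x,y)\}.\tag{1}$$
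Here $t$ runs over the positive eigenvalues of $x$ and $y$, and $\beta=0$ if there are none. Each quotient is at most $t$, so $\rho$ is continuous. For NCPs it equals $\|\phi_{\rm NR}\|_\infty$. We prove the following.

**(A)** In every algebra, Tseng's inequality holds with its constants $2\pm\sqrt2$ for every symmetric gauge norm (Theorem 3.2).

**(B)** In every algebra, $\frac12\rho\le d\le41\rho$ (Theorem 4.3).

**(C)** In a simple algebra of rank $r\ge3$, every automorphism-invariant complementarity function that is differentiable at strictly complementary pairs distorts $d$ by a factor of at least $\frac18\ln r$ (Theorem 5.2). Moreover, for every $C^1$ mapping and a suitable constant term, there is a solution whose distance from nearby points cannot be bounded by a smaller multiple of $d$ (Theorem 5.3). The order $\log r$ is attained in both statements.

In the Euclidean norm, the natural residual is within an absolute factor of the distance to $\mathcal C$, because the projection is nonexpansive; see [9] for approximate projection onto $\mathcal C$ in the semidefinite case. The closest result to (B) that we know comes from quantum hypothesis testing. For positive semidefinite matrices with eigenpairs $(\lambda_i,u_i)$ and $(\mu_j,v_j)$, Nussbaum and Szkoła [15] and Cheng and Liu [7] showed that the trace of $\phi_{\rm NR}$ is within a factor two of $\sum\min\{\lambda_i,\mu_j\}|u_i^*v_j|^2$. Such sums do not yield rank-free estimates in the spectral norm, and we use Arveson's distance formula [2] instead. Concerning (C), it is classical that the matrix absolute value is not Lipschitz uniformly in the dimension [8, 12], so a loss for $\phi_{\rm NR}$ is to be expected. The point of (C) is that no other function in the stated class, and no choice of mapping, removes it.

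Section 2 collects the tools. Sections 3, 4 and 5 prove (A), (B) and (C), respectively, and Section 6 contains concluding remarks.

Throughout, $x_-:=x_+-x$, and $\mathbb V\times\mathbb V$ carries the norm $\max\{\|x\|_\infty,\|y\|_\infty\}$. Distances, Lipschitz constants and norms of linear maps refer to these norms. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_1$ is the trace norm, and $\mathbf 1_J(x)$ is the spectral projection of a Hermitian matrix $x$ for an interval $J$.

## 2. Preliminaries

We refer to [10] for Euclidean Jordan algebras and to [3] for matrix norms. We write $x\preceq y$ if $y-x\in\mathcal K$, and $\operatorname{tr}x=\sum_i\lambda_i(x)$. The quadratic representation $P_x(z)=2x\circ(x\circ z)-x^2\circ z$ maps $\mathcal K$ into itself. In the algebra $\mathcal H^m$ of complex Hermitian matrices it is $z\mapsto xzx$. The map $z\mapsto(z_+,z_-)$ is a bijection of $\mathbb V$ onto $\mathcal C$, with inverse $(x,y)\mapsto x-y$.

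For a symmetric gauge function $g$ on $\mathbb R^r$, put $\|x\|_g:=g(\lambda(x))$. Let $\|x\|_{(k)}$ be the sum of the $k$ largest numbers $|\lambda_i(x)|$. By Ky Fan's dominance theorem, if $\|x\|_{(k)}\le\|y\|_{(k)}$ for all $k$, then $\|x\|_g\le\|y\|_g$ for all $g$.

The first two lemmas are standard devices, which we state in the form needed below.

**Lemma 2.1.** *Let $\mathbb A$ be the subalgebra generated by $e$ and two elements of $\mathbb V$. There are an integer $N$ and an injective unital Jordan homomorphism $\pi:\mathbb A\to\mathcal H^{Nr}$ such that the eigenvalues of $\pi(a)$ are those of $a$ in $\mathbb V$, each repeated $N$ times.*

*Proof.* By the Shirshov-Cohn theorem [11], $\mathbb A$ is special. Hence none of its simple summands $\mathbb A_j$ is the Albert algebra, and each has a unital embedding $\pi_j$ in some $\mathcal H^{m_j}$. Associative inner products on a simple algebra are proportional [10, Proposition III.4.1]. Therefore $\operatorname{Tr}\pi_j(a)=(m_j/r_j)\operatorname{tr}a$, where the integer $r_j$ is the trace in $\mathbb V$ of the identity of $\mathbb A_j$.

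Put $N=\prod_jm_j$, and let $\pi$ be the direct sum over $j$ of $Nr_j/m_j$ copies of $\pi_j$. Then $\operatorname{Tr}\pi(a)^k=N\operatorname{tr}a^k$ for all $k\ge0$, which determines the eigenvalues. □

We call $\pi$ the *matrix model* of the two elements. It preserves the order, the spectral norm and the functional calculus.

**Lemma 2.2.** *Let $\mathbb A$ be a subalgebra containing $e$, and let $\mathbb E$ be the orthogonal projection onto $\mathbb A$ for the inner product $\operatorname{tr}(x\circ y)$. Then $\mathbb E$ preserves the order, does not increase $\|\cdot\|_\infty$, and commutes with $P_a$ for $a\in\mathbb A$.*

*Proof.* Let $z\succeq0$ and $w=(\mathbb Ez)_-\in\mathbb A$. Then $0\le\operatorname{tr}(z\circ w)=\operatorname{tr}(\mathbb Ez\circ w)=-\operatorname{tr}w^2$, so $w=0$. The second claim follows from the first, since $\mathbb Ee=e$. The third holds because $P_a$ is self-adjoint and leaves $\mathbb A$ invariant. □

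Next, we recall two results on triangular matrices.

**Theorem 2.3.** (Arveson's distance formula [2]) *Let $(E_k)$ and $(G_l)$ be two finite families, each consisting of mutually orthogonal projections and indexed by integers. For every matrix $Z$ there is a matrix $U$ with $E_kUG_l=E_kZG_l$ for all $k\le l$ and*
$$\|U\|\le\max_m\|E_{\le m}ZG_{\ge m}\|,\qquad\text{where } E_{\le m}=\sum_{k\le m}E_k,\quad G_{\ge m}=\sum_{l\ge m}G_l .$$

This is the usual formula, applied to $\left(\begin{smallmatrix}0&Z\\0&0\end{smallmatrix}\right)$ and the nest $E_{>m}\oplus G_{\ge m}$ on the direct sum of the ranges of $\sum E_k$ and $\sum G_l$.

**Theorem 2.4.** (Shields' inequality [17]) *Every upper triangular matrix $B$ satisfies*
$$\sum_{i\le j}\frac{|B_{ij}|}{1+j-i}\le\pi\|B\|_1 .$$

We also use two elementary facts. If matrices $Z_i$ have mutually orthogonal row spaces, then $\|\sum Z_i\|^2\le\sum\|Z_i\|^2$. If their column spaces are mutually orthogonal as well, we call them *disjoint*, and then $\|\sum Z_i\|=\max\|Z_i\|$.

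## 3. Growth behavior of $\phi_{\rm FB}$ and $\phi_{\rm NR}$ in symmetric gauge norms

In this section, we extend the theorem of [4] to all symmetric gauge norms. The next lemma uses compression to a top eigenspace, a device familiar from the square root inequalities of Birman, Koplienko and Solomyak [5] and Ando [1].

**Lemma 3.1.** *Let $b,c,u$ be Hermitian matrices with $u\succeq0$, $b+u\succeq0$ and $(b+u)^2=b^2+c^2$. Let the columns of $W$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $u$, and write $\hat z=W^*zW$. Then*
$$\|u\|_{(k)}=\left\|\begin{pmatrix}\hat b\\ cW\end{pmatrix}\right\|_1-\operatorname{Tr}\hat b .$$

*Proof.* Since $uW=W\hat u$, compressing the identity $bu+ub+u^2=c^2$ gives $(\hat b+\hat u)^2=\hat b^2+W^*c^2W$. As $\hat b+\hat u\succeq0$, the result follows by taking square roots and then traces. □

**Theorem 3.2.** *For every Euclidean Jordan algebra $\mathbb V$, every symmetric gauge function $g$ and all $x,y\in\mathbb V$,*
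$$(2-\sqrt2)\|\phi_{\rm NR}(x,y)\|_g\le\|\phi_{\rm FB}(x,y)\|_g\le(2+\sqrt2)\|\phi_{\rm NR}(x,y)\|_g .$$
*Both constants are attained.*

*Proof.* It suffices to treat the norms $\|\cdot\|_{(k)}$. Since $\|\pi(z)\|_{(Nk)}=N\|z\|_{(k)}$ in the matrix model, we may assume that $x,y$ are Hermitian matrices. Put
$$s=x+y,\qquad a=|x-y|,\qquad m=(x^2+y^2)^{1/2}.$$
The two residuals are $h:=\phi_{\rm NR}=\frac12(s-a)$ and $f:=\phi_{\rm FB}=s-m$. Let $u=h-f$, so that $a+h+u=m$ and $a+2u=2m-s$. Expanding the squares and using $2m^2=s^2+a^2$, we obtain
$$(a+h+u)^2=(a+h)^2+h^2,\qquad (a+2u)^2=a^2+2f^2 .\tag{2}$$
The first identity and the operator monotonicity of the square root give $m\succeq|a+h|\succeq a+h$. Hence $u\succeq0$.

For the left-hand inequality, apply Lemma 3.1 to the second identity in (2). Since $\|\hat a\|_1=\operatorname{Tr}\hat a$, the triangle inequality gives
$$2\|u\|_{(k)}\le\sqrt2\,\|fW\|_1\le\sqrt2\,\|f\|_{(k)} .$$
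Thus $\|h\|_{(k)}\le(1+1/\sqrt2)\|f\|_{(k)}$, which is the claim.

For the right-hand inequality, apply Lemma 3.1 to the first identity in (2). In the same way,
$$\|u\|_{(k)}\le\left\|\begin{pmatrix}\hat h\\ hW\end{pmatrix}\right\|_1-\operatorname{Tr}\hat h\le\sqrt2\,\|hW\|_1+\|h\|_{(k)}\le(\sqrt2+1)\|h\|_{(k)},$$
where the second step uses $\hat h^2\preceq W^*h^2W$. Thus $\|f\|_{(k)}\le(2+\sqrt2)\|h\|_{(k)}$.

The constants are attained at $x=y=e$ and at $x=y=-e$. □

## 4. Backward Error Bounds

This section contains the main result. We prepare it with two lemmas. The first replaces the nonconvex problem defining $d$ by a convex one that does not depend on the ambient algebra. Let $\delta(x,y)$ be the least $\varepsilon\ge0$ for which some $p$ satisfies
$$0\preceq p\preceq e,\qquad P_x(e-p)\preceq\varepsilon^2e,\qquad P_y(p)\preceq\varepsilon^2e .\tag{3}$$

**Lemma 4.1.** *Let $\mathbb A$ be the subalgebra generated by $e,x,y$.*

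**(a)** *The value $\delta(x,y)$ is the same whether $p$ ranges over $\mathbb V$, over $\mathbb A$ or, in the matrix model, over $\mathcal H^{Nr}$.*

**(b)** *$\delta(x,y)\le d(x,y)$.*

**(c)** *If $x,y\in\mathcal K$, then $d(x,y)\le\sqrt{8/3}\;\delta(x,y)$.*

*Proof.* (a) By Lemma 2.2, if $p$ satisfies (3), then so does $\mathbb Ep$. Apply this to $\mathbb A\subset\mathbb V$ and to $\pi(\mathbb A)\subset\mathcal H^{Nr}$.

(b) Let $(x',y')=(z_+,z_-)$ attain $d=d(x,y)$. Let $p$ be the sum of those members of a Jordan frame of $z$ that have positive eigenvalues, and put $p'=e-p$. Then $x'\circ p'=0$, and multiplication by $x'$ commutes with multiplication by $p'$. Hence, for all $w$,
$$\{x',p',w\}:=(x'\circ p')\circ w+x'\circ(p'\circ w)-p'\circ(x'\circ w)=0 .$$
With $w=x-x'$ we obtain
$$P_x(p')=\{x',p',x'\}+2\{x',p',w\}+P_w(p')=P_w(p')\preceq w^2\preceq d^2e .$$
Likewise $P_y(p)\preceq d^2e$.

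(c) Take an optimal $p\in\mathbb A$ and work in the matrix model. The projection $c=\mathbf 1_{[1/2,1]}(p)$ belongs to $\mathbb A$, and it satisfies $c\preceq2p$ and $I-c\preceq2(I-p)$. Hence $\|x(I-c)\|$ and $\|yc\|$ are at most $\sqrt2\,\delta$. The pair $(cxc,(I-c)y(I-c))$ lies in $\mathbb A\times\mathbb A$ and is complementary.

For a unit vector $v$, put $v_1=cv$, $v_2=v-v_1$ and $\tau=\|v_2\|^2$. Then
$$|v^*(x-cxc)v|=|\operatorname{Re}\,(2v_1+v_2)^*xv_2|\le\sqrt{\tau(4-3\tau)}\;\sqrt2\,\delta\le\sqrt{8/3}\;\delta .$$
The estimate for $y$ is the same. □

The second lemma solves a version of (3) in which the unknown need not be Hermitian.

**Lemma 4.2.** *Let $x,y$ be positive semidefinite matrices and $\beta=\beta(x,y)$. There is a matrix $T$ with*
$$\|x(I-T)\|\le12\beta\qquad\text{and}\qquad\|Ty\|\le10\beta .$$

*Proof.* We first claim that, for every $t>0$,
$$\|[x]_t\,\mathbf 1_{[t,\infty)}(y)\|\le2\beta,\qquad\|[y]_t\,\mathbf 1_{[t,\infty)}(x)\|\le2\beta .\tag{4}$$
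Suppose that $Q=\mathbf 1_{[t,\infty)}(y)$ is nonzero. Raising $t$ to the least eigenvalue of $y$ in $[t,\infty)$ leaves $Q$ unchanged and does not decrease $[x]_t^2$. So we may assume that $t$ is an eigenvalue of $y$. Since $[y]_tQ=tQ$, we have
$$2([x]_t\circ[y]_t)Q=(tI+[y]_t)\,[x]_tQ .$$
As $\|(tI+[y]_t)^{-1}\|\le1/t$, the first inequality in (4) follows. The second is symmetric.

Now let $E_k=\mathbf 1_{[2^k,2^{k+1})}(x)$ and $G_l=\mathbf 1_{[2^l,2^{l+1})}(y)$ for $k,l\in\mathbb Z$. Their sums $E$ and $G$ are the projections onto the ranges of $x$ and $y$. For a matrix $Z$, put
$$\Delta(Z)=\sum_{k\le l}E_kZG_l,\qquad\Delta'(Z)=\sum_{k>l}E_kZG_l .$$
Let $t=2^m$. The eigenvalues $\lambda$ of $x$ on the range of $E_{\le m}$ satisfy $\lambda\le2\min\{\lambda,t\}$, and those of $y$ on the range of $G_{<m}$ are less than $t$. Hence (4) gives
$$\|E_{\le m}\,x\,G_{\ge m}\|\le4\beta,\qquad\|G_{<m}\,y\,E_{\ge m}\|\le2\beta .$$
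We apply Theorem 2.3 twice. In the second application we exchange the two families, shift one index and take adjoints. This yields matrices $U,U'$ with
$$\Delta(U)=\Delta(x),\quad\|U\|\le4\beta,\qquad\Delta'(U')=\Delta'(y),\quad\|U'\|\le2\beta .$$

Put $X=x^\dagger UG$ and $Y=EU'y^\dagger$, where $\dagger$ denotes the Moore-Penrose inverse. Then $\Delta(X)=\Delta(I)$ and $\Delta'(Y)=\Delta'(I)$. Since $X=EXG$ and $Y=EYG$, it follows that
$$EG=X-\Delta'(X)+Y-\Delta(Y).$$
Define $T=E(I-G)+Y-\Delta'(X)$. Then
$$x(I-T)=EUG-x\Delta(Y),\qquad Ty=EU'G-\Delta'(X)y .\tag{5}$$

It remains to bound the two triangular terms, which we sum along diagonals:
$$x\Delta(Y)=\sum_{j\ge0}\sum_kxE_kU'G_{k+j}y^\dagger,\qquad\Delta'(X)y=\sum_{j\ge1}\sum_kx^\dagger E_kUG_{k-j}y .$$
For fixed $j$, the terms of each inner sum are disjoint. Their norms are at most $2^{1-j}\|U'\|$ and $2^{1-j}\|U\|$, respectively. Therefore $\|x\Delta(Y)\|\le4\|U'\|\le8\beta$ and $\|\Delta'(X)y\|\le2\|U\|\le8\beta$. Substituting in (5) completes the proof. □

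**Theorem 4.3.** *Let $\rho$ be given by (1). For every Euclidean Jordan algebra $\mathbb V$ and all $x,y\in\mathbb V$,*
$$\tfrac12\,\rho(x,y)\le d(x,y)\le41\,\rho(x,y).$$

*Proof.* We begin with the left-hand inequality. Since $x,y\succeq-d\,e$, the norms of $x_-$ and $y_-$ are at most $d$. In the matrix model, let $p$ satisfy (3) with $\varepsilon=\delta$. The matrix $[x]_t$ is the product of $x$ with a contraction that commutes with $x$. Hence
$$\|[x]_t(I-p)\|\le\|x(I-p)^{1/2}\|\le\delta,$$
and similarly $\|p[y]_t\|\le\delta$. It follows that
$$\|[x]_t\circ[y]_t\|\le\|[x]_t[y]_t\|\le\|[x]_t(I-p)[y]_t\|+\|[x]_t\,p\,[y]_t\|\le2\delta t .$$
By Lemma 4.1(b), $\beta\le2\delta\le2d$.

For the right-hand inequality, suppose first that $x,y\in\mathcal K$. In the matrix model, take $T$ from Lemma 4.2. We round $T$ to an orthogonal projection. Let $Q=\mathbf 1_{(20\beta,\infty)}(y)$. From $TQ=Ty\,y^\dagger Q$ we get $\|TQ\|\le\frac12$, also when $\beta=0$. Let $I-p$ be the orthogonal projection onto the range of $(I-T)Q$.

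Every unit vector in that range has the form $(I-T)v$ with $\|v\|\le2$. Hence $\|x(I-p)\|\le24\beta$. Moreover $pQ=pTQ$, so that
$$py=py(I-Q)+pTyQ .$$
These two terms have orthogonal row spaces, and therefore $\|py\|\le\sqrt{20^2+10^2}\,\beta\le24\beta$. Thus $p$ satisfies (3) with $\varepsilon=24\beta$. Parts (a) and (c) of Lemma 4.1 give $d\le24\sqrt{8/3}\,\beta\le40\beta$.

For general $x,y$ we have $\beta(x_+,y_+)=\beta(x,y)$. Consequently,
$$d(x,y)\le\max\{\|x_-\|_\infty,\|y_-\|_\infty\}+d(x_+,y_+)\le41\rho(x,y).\qquad\square$$

For comparison, we record what the natural residual achieves. The argument is the known one for the matrix absolute value; compare [8].

**Theorem 4.4.** *For every Euclidean Jordan algebra $\mathbb V$ of rank $r$ and all $x,y\in\mathbb V$,*
$$d(x,y)\le\|\phi_{\rm NR}(x,y)\|_\infty\le(4+\log_2r)\,d(x,y).$$

*Proof.* With $h=\phi_{\rm NR}(x,y)$, the pair $(x-h,y-h)$ lies in $\mathcal C$. This gives the first inequality. Let $(x',y')$ attain $d(x,y)$, and put $z=x-y$ and $z'=x'-y'$. Then
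$$2h=(x-x')+(y-y')-(|z|-|z'|).$$
So it suffices to show that $\||z|-|z'|\|\le(3+\log_2r)\|Z\|$ in the matrix model of $z,z'$, where $Z=z-z'$.

Let $E_i$ and $G_j$ be the eigenprojections of $z$ and $z'$, with eigenvalues $\lambda_i$ and $\mu_j$. There are at most $r$ of each. Then $|z|-|z'|=\sum m_{ij}E_iZG_j$, where $m_{ij}=1$ if $\lambda_i,\mu_j\ge0$ and $m_{ij}=-1$ if $\lambda_i,\mu_j<0$. These two blocks are disjoint, so together they contribute at most $\|Z\|$. The two remaining blocks are also disjoint. On each of them, up to a common sign,
$$m_{ij}=\frac{|\lambda_i|-|\mu_j|}{|\lambda_i|+|\mu_j|}=\int_0^\infty\operatorname{sgn}(|\lambda_i|-s|\mu_j|)\,\frac{ds}{(1+s)^2}.$$

Fix $s$. List the distinct numbers among the $|\lambda_i|$ and $s|\mu_j|$ in increasing order, and bisect the list repeatedly. This takes at most $\lceil\log_22r\rceil$ rounds. The pairs separated in one round form disjoint blocks of constant sign, so each round contributes at most $\|Z\|$. The total is at most $(1+\lceil\log_22r\rceil)\|Z\|$, as required. □

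By Theorems 4.3 and 4.4, $\rho(x,F(x))$ is a local or global error bound whenever the natural residual is one. In addition, its error bound constant measures the sensitivity of the problem with no loss in the rank.

**Corollary 1.** *Let $F$ be $\Lambda$-Lipschitz. Let $S(q)$ be the solution set of the SCCP for $F+q$, and assume that $S=S(0)\ne\emptyset$. Let $\kappa,\sigma\in[0,\infty]$ be the best constants in*
$$\operatorname{dist}(x,S)\le\kappa\,\rho(x,F(x))\quad(x\in\mathbb V),\qquad\operatorname{dist}(x,S)\le\sigma\|q\|_\infty\quad(q\in\mathbb V,\ x\in S(q)).$$
*Then $\sigma/2\le\kappa\le41(1+(1+\Lambda)\sigma)$.*

*Proof.* If $x\in S(q)$, then $\rho(x,F(x))\le2d(x,F(x))\le2\|q\|_\infty$. Hence $\sigma\le2\kappa$. Conversely, let $(x',y')$ attain $d=d(x,F(x))$. Then $x'\in S(q)$ for $q=y'-F(x')$, and $\|q\|_\infty\le(1+\Lambda)d$. Hence
$$\operatorname{dist}(x,S)\le(1+(1+\Lambda)\sigma)\,d(x,F(x)),\tag{6}$$
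and Theorem 4.3 applies. □

## 5. Logarithmic Lower Bounds

In this section, we show that the logarithm in Theorem 4.4 is not peculiar to $\phi_{\rm NR}$. We assume that $\mathbb V$ is simple of rank $r\ge3$. Then $\mathbb V$ consists of the Hermitian $r\times r$ matrices over $\mathbb F=\mathbb R$, $\mathbb C$, $\mathbb H$ or, if $r=3$, $\mathbb O$. Put $n=\lfloor r/2\rfloor$, fix $\theta\ge10$, and let
$$z^*=\operatorname{diag}(a_1,\dots,a_n,-b_1,\dots,-b_{r-n}),\qquad a_i=\theta^{2i-1-2r},\quad b_j=\theta^{2j-2r}.$$
The pair $(x^*,y^*)=(z^*_+,z^*_-)$ is strictly complementary, that is, $x^*+y^*\in\operatorname{int}\mathcal K$. Also $\|x^*\|_\infty\le1$.

Near $z^*$ the map $z\mapsto z_+$ is $C^1$, and its derivative $D$ at $z^*$ multiplies the entry $(i,n+j)$ by $a_i/(a_i+b_j)$; see [18]. Hence $\mathcal C$ is a $C^1$ manifold near $(x^*,y^*)$, with tangent space $\mathcal T=\{(Dh,Dh-h):h\in\mathbb V\}$. In particular, for $\xi\in\mathbb V\times\mathbb V$,
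$$d((x^*,y^*)+s\xi)=s\operatorname{dist}(\xi,\mathcal T)+o(s)\qquad(s\downarrow0).\tag{7}$$

For $1\le i,j\le n$, let $J_{ij}\in\mathbb V$ have ones at $(i,n+j)$ and $(n+j,i)$ and zeros elsewhere. For $B\in\mathbb R^{n\times n}$ put $J(B)=\sum B_{ij}J_{ij}$, so that $\|J(B)\|_\infty=\|B\|$. For $z\in\mathbb V$ define $R(z)\in\mathbb R^{n\times n}$ by $R(z)_{ij}=\operatorname{Re}z_{i,n+j}$. Lemma 2.2, applied to the subalgebra of real symmetric matrices, gives $\|R(z)\|\le\|z\|_\infty$. The description of $D$ shows that
$$(a_iJ_{ij},-b_jJ_{ij})\in\mathcal T,\qquad b_jR(u)_{ij}+a_iR(v)_{ij}=0\ \text{ for all }(u,v)\in\mathcal T .\tag{8}$$
Since $(j+1)(n+2-j)\ge2n+2\ge r$ for $1\le j\le n$, we also have
$$\sum_{i\le j}\frac1{1+j-i}\ge\sum_{j=1}^n\ln(j+1)\ge\frac n2\ln r .\tag{9}$$

The following lemma combines averaging over a group, as in [16], with the logarithmic growth of triangular truncation [13, 17].

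**Lemma 5.1.** *Let $\Gamma:\mathbb V\times\mathbb V\to\mathbb V$ be a linear map that vanishes on $\mathcal T$, and put $\alpha_{ij}=R(\Gamma(J_{ij},0))_{ij}$. Then*
$$\sum_{i\le j}\frac{|\alpha_{ij}|}{1+j-i}\le\frac72\,n\,\|\Gamma\| .$$

*Proof.* The map $\Phi(B)=R(\Gamma(J(B),0))$ has norm at most $\|\Gamma\|$. The average of $S_1\Phi(S_1BS_2)S_2$ over all diagonal sign matrices $S_1,S_2$ is $(\alpha_{ij}B_{ij})$. Hence entrywise multiplication by $\alpha$ has norm at most $\|\Gamma\|$.

For $i>j$, (8) gives $\Gamma(J_{ij},0)=(b_j/a_i)\Gamma(0,J_{ij})$, and so $|\alpha_{ij}|\le10^{1-2(i-j)}\|\Gamma\|$. The norm of a multiplier supported on one diagonal is its largest entry in absolute value. Subtracting the lower diagonals, we find that multiplication by the upper triangular part $\alpha^+$ of $\alpha$ has norm at most $\frac{109}{99}\|\Gamma\|$.

By duality, the same bound holds for the trace norm. Applied to the matrix of ones, it gives $\|\alpha^+\|_1\le\frac{109}{99}n\|\Gamma\|$. The result follows from Theorem 2.4, since $\frac{109}{99}\pi<\frac72$. □

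We call $\phi:\mathbb V\times\mathbb V\to\mathbb V$ *invariant* if $\phi(\gamma x,\gamma y)=\gamma\phi(x,y)$ for every automorphism $\gamma$ of $\mathbb V$. Every function built from linear combinations, Jordan products and the functional calculus is invariant.

**Theorem 5.2.** *Let $\mathbb V$ be simple of rank $r\ge3$, and let $\phi$ be invariant and differentiable at $(x^*,y^*)$. Suppose that $c_1,c_2>0$ and*
$$c_1d(x,y)\le\|\phi(x,y)\|_\infty\le c_2d(x,y)$$
*for all $(x,y)$ near $(x^*,y^*)$. Then $c_2/c_1\ge\frac18\ln r$.*

*Proof.* Let $\Gamma=\phi'(x^*,y^*)$. By (7),
$$c_1\operatorname{dist}(\xi,\mathcal T)\le\|\Gamma\xi\|_\infty\le c_2\operatorname{dist}(\xi,\mathcal T).$$
Hence $\Gamma$ vanishes on $\mathcal T$, and $\|\Gamma\|\le c_2$.

The map $\Gamma$ commutes with every automorphism that fixes $x^*$ and $y^*$. Conjugations by diagonal sign matrices show that $\Gamma(J_{ij},0)$ is supported on the same two entries as $J_{ij}$. The automorphisms of $\mathbb F$, acting entrywise, show that these entries are real. Thus $\Gamma(J_{ij},0)=\alpha_{ij}J_{ij}$.

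The functional $(u,v)\mapsto(b_jR(u)_{ij}+a_iR(v)_{ij})/(a_i+b_j)$ has norm at most one and vanishes on $\mathcal T$. For $i\le j$ it follows that
$$|\alpha_{ij}|\ge c_1\operatorname{dist}((J_{ij},0),\mathcal T)\ge c_1\frac{b_j}{a_i+b_j}\ge\frac{10}{11}c_1 .$$
Lemma 5.1 and (9) now give $\frac5{11}c_1\ln r\le\frac72c_2$, which implies the claim. □

Both $\phi_{\rm NR}$ and $\phi_{\rm FB}$ are invariant and differentiable at $(x^*,y^*)$. By Theorems 3.2, 4.4 and 5.2, on simple algebras the suprema of $\|\phi_{\rm NR}\|_\infty/d$ and $\|\phi_{\rm FB}\|_\infty/d$ have exact order $\log r$. In order of magnitude, the two functions are therefore optimal in this class.

For forward error bounds, the merit function need be neither invariant nor differentiable.

**Theorem 5.3.** *Let $\mathbb V$ be simple of rank $r\ge3$, and let $F:\mathbb V\to\mathbb V$ be $C^1$. There are $q\in\mathbb V$ and a strictly complementary solution $x^*$ of the SCCP for $F+q$ with the following property. If $\psi:\mathbb V\times\mathbb V\to\mathbb R$ and $\kappa,\ell>0$ satisfy $\psi\le\ell d$ and*
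$$\|x-x^*\|_\infty\le\kappa\,\psi(x,F(x)+q)\quad\text{for all $x$ near $x^*$},$$
*then $\kappa\ell\ge\frac18\ln r$.*

The condition $\psi\le\ell d$ holds for every $\ell$-Lipschitz function that vanishes on $\mathcal C$. If $x^*$ is an isolated solution, the displayed inequality is the usual local error bound at $x^*$.

*Proof.* Choose $\theta\ge10$ such that $\|F'(x)\|\le\theta/10$ whenever $\|x\|_\infty\le1$. Take $(x^*,y^*)$ as above, and put $q=y^*-F(x^*)$, $L=F'(x^*)$ and $K=\kappa\ell$. Since $d$ is $1$-Lipschitz, taking $x=x^*+su$ and using (7) gives
$$\|u\|_\infty\le K\operatorname{dist}((u,Lu),\mathcal T)\qquad(u\in\mathbb V).$$
As $\dim\mathcal T=\dim\mathbb V$, the graph of $L$ is a complement of $\mathcal T$. Define $\Gamma\xi=u$ by the condition $\xi-(u,Lu)\in\mathcal T$. Then $\Gamma$ vanishes on $\mathcal T$, and $\|\Gamma\|\le K$.

Let $i\le j$ and $u=\Gamma(J_{ij},0)$. By (8), $b_j(1-\alpha_{ij})=a_iR(Lu)_{ij}$. Hence
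$$|1-\alpha_{ij}|\le\theta^{-1-2(j-i)}\,\frac{\theta}{10}\,K\le10^{-1-2(j-i)}K .$$
Together with (9) and Lemma 5.1, this yields
$$\frac n2\ln r-\frac{10}{99}nK\le\sum_{i\le j}\frac{|\alpha_{ij}|}{1+j-i}\le\frac72nK .$$
Therefore $K\ge\frac18\ln r$. □

The following example shows that the order $\log r$ is attained. It also shows that $\rho$ cannot be replaced by the natural residual in Corollary 1.

**Example 5.1.** *Consider the SCCP for the mapping $x\mapsto x+q$.*

Its unique solution is $x^*=(-q)_+$, and $\phi_{\rm NR}(x,x+q)=x-x^*$. Thus $\psi=\|\phi_{\rm NR}\|_\infty$ is a global error bound with $\kappa=1$, and Theorem 4.4 allows $\ell=4+\log_2r$.

On the other hand, take $q$ from Theorem 5.3. That theorem with $\psi=d$, combined with (6), shows that the sensitivity $\sigma$ satisfies $1+2\sigma\ge\frac18\ln r$. So the natural residual has error bound constant one on a family of problems whose sensitivity is unbounded.

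## 6. Concluding Remarks

We have shown that the equal growth of the Fischer-Burmeister function and the natural residual function holds in all symmetric gauge norms. Their agreement with the backward error does not hold uniformly in the spectral norm. On simple algebras it fails by a factor of order $\log r$, and no invariant complementarity function that is differentiable at strictly complementary pairs does better. The merit function $\rho$ restores the agreement in every Euclidean Jordan algebra, using at most $2r$ Jordan products of truncations.

The constants $41$ and $\frac18$ have not been optimized, so the separation proved here is asymptotic in the rank. We do not know the best constants in Theorem 4.3, nor an explicit counterpart of $\rho$ for the trace norm.

## REFERENCES

[1] T. Ando, *Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$*, Mathematische Zeitschrift, **197** (1988), 403–409.

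[2] W. Arveson, *Interpolation problems in nest algebras*, Journal of Functional Analysis, **20** (1975), 208–233.

[3] R. Bhatia, "Matrix Analysis," Springer, New York, 1997.

[4] S.-J. Bi, S.-H. Pan and J.-S. Chen, *The same growth of FB and NR symmetric cone complementarity functions*, Optimization Letters, **6** (2012), 153–162.

[5] M. Sh. Birman, L. S. Koplienko and M. Z. Solomyak, *Estimates of the spectrum of a difference of fractional powers of selfadjoint operators*, Izvestiya Vysshikh Uchebnykh Zavedenii, Matematika, no. 3 (1975), 3–10.

[6] X. Chen and S. Xiang, *Computation of error bounds for P-matrix linear complementarity problems*, Mathematical Programming, **106** (2006), 513–525.

[7] H.-C. Cheng and P.-C. Liu, *Multiple quantum hypothesis testing: One-shot pairwise bounds and sharp asymptotics*, arXiv:2606.06246, 2026.

[8] E. B. Davies, *Lipschitz continuity of functions of operators in the Schatten classes*, Journal of the London Mathematical Society, **37** (1988), 148–157.

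[9] C. Ding, *A note on approximate projection onto the semidefinite complementarity set*, arXiv:2611.29199, 2026.

[10] J. Faraut and A. Korányi, "Analysis on Symmetric Cones," Oxford University Press, New York, 1994.

[11] H. Hanche-Olsen and E. Størmer, "Jordan Operator Algebras," Pitman, Boston, 1984.

[12] T. Kato, *Continuity of the map $S\to|S|$ for linear operators*, Proceedings of the Japan Academy, **49** (1973), 157–160.

[13] S. Kwapień and A. Pełczyński, *The main triangle projection in matrix spaces and its applications*, Studia Mathematica, **34** (1970), 43–68.

[14] X.-H. Miao and J.-S. Chen, *Error bounds for symmetric cone complementarity problems*, Numerical Algebra, Control and Optimization, **3** (2013), 627–641.

[15] M. Nussbaum and A. Szkoła, *The Chernoff lower bound for symmetric quantum hypothesis testing*, Annals of Statistics, **37** (2009), 1040–1057.

[16] W. Rudin, *Projections on invariant subspaces*, Proceedings of the American Mathematical Society, **13** (1962), 429–432.

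[17] A. L. Shields, *An analogue of a Hardy-Littlewood-Fejér inequality for upper triangular trace class operators*, Mathematische Zeitschrift, **182** (1983), 473–484.

[18] D. Sun and J. Sun, *Löwner's operator and spectral functions in Euclidean Jordan algebras*, Mathematics of Operations Research, **33** (2008), 421–445.

[19] P. Tseng, *Growth behavior of a class of merit functions for the nonlinear complementarity problem*, Journal of Optimization Theory and Applications, **89** (1996), 17–37.
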